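# Exact conditions for certain synapses in noisy neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many patterns of connectivity can generate the same neural responses, but some synapses appear with the same sign in all of them. Biswas and Fitzgerald found a necessary and sufficient condition for such a *certain synapse* in threshold-linear networks with orthonormal, noise-free activity patterns. With noise they obtained only bounds. Here we derive the exact condition at every noise level, allowing errors in both presynaptic and postsynaptic recordings. It also yields a rigorous guarantee for noisy recurrent networks. The condition contains a knapsack problem. We prove that deciding whether it fails is NP-complete, that sorting evaluates it to within the contribution of one pattern, and that it has a fully polynomial approximation scheme. We then treat large networks with correlated, randomly oriented patterns, where certainty reduces asymptotically to a threshold on the minimum-norm weights. For a class that includes Gaussian patterns, we find this threshold in closed form, with small noise and up to nearly twice as many patterns as synapses.

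## I. INTRODUCTION

Neural activity constrains synaptic connectivity without determining it. Very different circuits can produce the same responses [1], and connectivity inferred from correlations can be systematically wrong [2], although fast spike correlations can be informative [3]. One response to this ambiguity is to consider every network that fits the data and predict only what they all share.

Biswas and Fitzgerald developed this approach for steady states of threshold-linear networks [4]. Suppose a neuron with $N$ synapses gives responses $y$ to $P\le N$ orthonormal patterns, and its weight vector has norm at most $W$, where $W\ge|y|$. Let $e$ list the activities of one presynaptic neuron, with $e\cdot y>0$. Their main result is that this neuron's synapse is positive in every exact solution if and only if

$$W^2<|y|^2+\frac{(e\cdot y)^2}{e_{s*}^2+e_u^2}.\tag{1}$$

Here $e_u^2=1-|e|^2$, and $e_{s*}^2$ is the sum of $e_\mu^2$ over patterns with $y_\mu=0$ and $e_\mu>0$.

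With noise, the solution space is no longer convex. Ref. [4] gave upper and lower bounds for this case, each requiring a search over subsets of patterns, and treated recurrent networks approximately. Biswas, Li, Chalyshkan, Kubo and Fitzgerald later allowed non-orthogonal patterns and general quadratic weight bounds [5]. Their formulation keeps $P\le N$ and requires the responses to be reproduced exactly. They solve it with a numerical algorithm and give an approximate formula. To our knowledge, no exact condition with noise was known, nor a closed form with a vanishing error bound for correlated patterns.

We provide both. Theorem 1 extends Eq. (1) exactly to any noise level, and Theorem 2 determines how hard the new condition is to evaluate. Fitting a single rectified neuron to arbitrary patterns is known to be NP-hard [6, 7]. In our setting fitting is trivial, yet certifying one synapse is hard. Theorem 3 shows that in large random networks the form of Eq. (1) survives when the patterns are correlated, slightly noisy and more numerous than the synapses.

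Section II introduces the main effect of noise in a toy problem, and Section III describes the solution space. Section IV gives the exact certainty condition and its complexity. Section V treats correlated patterns, and Section VI discusses the limits of the results. Proofs are in the Appendices.

## II. AN ILLUSTRATIVE TOY PROBLEM

Take $P=N$ orthonormal patterns, and let one presynaptic neuron copy the target neuron, so that $e=y$. Assume $|y|=1$ and that all responses are positive. If $\eta$ denotes the target's input drives, the synaptic weight is $e\cdot\eta$. Without noise $\eta=y$, so the weight is 1.

Now let a model give up on a set $T$ of patterns, at a cost of $t=\sum_{\mu\in T}y_\mu^2$ in squared error. The threshold hides any negative drive on $T$, and this drive can cancel the weight. Let $\hat y_T$ and $\hat y_{\bar T}$ be unit vectors along the parts of $y$ inside and outside $T$. The drive

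$$\eta=W\sqrt t\,\hat y_{\bar T}-W\sqrt{1-t}\,\hat y_T$$

has norm $W$ and gives weight zero. After scaling it down if it overshoots the responses, its squared error is

$$f(t)=t+\big(\sqrt{1-t}-W\sqrt t\,\big)_+^2,\tag{2}$$

where $s_+=\max(s,0)$. Theorem 1 will show that the best of these constructions is optimal.

For $W=3/2$, the unique minimum is $f(1/5)=1/4$. At noise level $1/2$, the synapse is therefore dispensable exactly when some of the squared responses add up to $1/5$. It is dispensable for $y=(1,2)/\sqrt5$, but certain for $y=(1,1)/\sqrt2$ and $y=(1,7)/\sqrt{50}$. All the quantities in Eq. (1) agree across these three cases. With noise, certainty also depends on how activity is divided among the patterns.

## III. SOLUTION SPACE GEOMETRY WITH NOISE

**Network and error:** A target neuron receives $N$ inputs through weights $w$. The recorded input patterns are the rows $x_\mu$ of a $P\times N$ matrix $x$, and the recorded responses are $y_\mu\ge0$. The model response is $\Phi(xw)$, with $\Phi(s)=s_+$ applied entrywise. For a set $T$ of patterns, $x_T$ and $y_T$ denote restrictions to $T$, and $\bar T$ is its complement.

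We allow errors on both sides of the synapse by defining

$$\mathcal E(w)^2=\min_\Delta\Big\{\big|y-\Phi\big((x+\sigma\Delta)w\big)\big|^2+\|\Delta\|_F^2\Big\}.\tag{3}$$

The parameter $\sigma\ge0$ is the relative scale of presynaptic noise. The case $\sigma=0$ is the feedforward error of Ref. [4]. The case $\sigma=1$ treats all recordings alike, as in total least squares [8].

**Certain synapses:** Fix $W>0$. The ensemble at noise level $\varepsilon$ consists of all $w$ with $|w|\le W$ and $\mathcal E(w)\le\varepsilon$. Synapse $m$ is certainly excitatory if the ensemble is nonempty and $w_m>0$ throughout it. For a nonempty ensemble, this holds exactly when $\varepsilon$ is less than

$$\varepsilon_{\rm cr}=\min\{\mathcal E(w):\ |w|\le W,\ w_m\le0\}.\tag{4}$$

Inhibitory synapses are treated by reversing the sign of column $m$ of $x$.

**Silenced patterns:** For $\sigma=0$, the set $\{\mathcal E\le\varepsilon\}$ is the union over $T$ of the convex sets

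$$\{w:\ x_Tw\le0,\ \ |y_{\bar T}-x_{\bar T}w|^2\le\varepsilon^2-|y_T|^2\}.\tag{5}$$

New sets appear as $\varepsilon$ grows. These are the topological transitions of Ref. [4], whose bounds already use this decomposition. If $\varepsilon$ is below every positive response, the union is the single convex set

$$K=\Big\{w:\ \sum_{y_\mu>0}(y_\mu-x_\mu\cdot w)^2+\sum_{y_\mu=0}(x_\mu\cdot w)_+^2\le\varepsilon^2\Big\}.\tag{6}$$

## IV. CERTAIN SYNAPSES AT ANY NOISE LEVEL

**The exact condition:** In this section the recorded patterns are orthonormal, $xx^{\mathsf T}=I$. The corrected patterns $x+\sigma\Delta$ need not be. Fix a synapse $m$ and write

$$e_\mu=x_{\mu m},\qquad e_u^2=1-|e|^2,\qquad A=\{\mu:e_\mu>0\},\qquad\omega=\frac1{1+\sigma^2W^2}.$$

A set $T\subseteq A$ enters the answer through three sums,

$$Y_T=|y|^2-\sum_{\mu\in T}y_\mu^2,\qquad g_T=e\cdot y-\sum_{\mu\in T}e_\mu y_\mu,\qquad b_T=e_u^2+\sum_{\mu\in T}e_\mu^2.\tag{7}$$

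They measure the response left to explain, the correlation that remains, and the freedom available to cancel it.

**Theorem 1.** *Suppose $\sigma=0$ or $P<N$. Then*

$$\varepsilon_{\rm cr}^2=\min_{T\subseteq A}F(T),\qquad F(T)=|y_T|^2+\omega\,d_T^2,\tag{8}$$

*where*

$$d_T^2=\sup_{\alpha>0}\ \alpha\left[\frac1{1+\alpha}\left(Y_T+\frac{(g_T)_+^2}{\alpha+b_T}\right)-W^2\right].\tag{9}$$

*In the remaining case, $\sigma>0$ and $P=N$, one still has $\varepsilon_{\rm cr}^2\ge\min_TF(T)$.*

The proof is in Appendix A. In the toy problem $Y_T=g_T=1-t$ and $b_T=t$. Thus $d_T^2=\sup_\alpha\alpha[(1-t)/(\alpha+t)-W^2]$, which gives $F(T)=f(t)$.

For $\sigma=0$, the condition $\varepsilon<\varepsilon_{\rm cr}$ rearranges to

$$W^2<\min_{\substack{T\subseteq A\\|y_T|\le\varepsilon}}\ \sup_{\alpha>0}\left[\frac1{1+\alpha}\left(Y_T+\frac{(g_T)_+^2}{\alpha+b_T}\right)-\frac{\varepsilon^2-|y_T|^2}{\alpha}\right].\tag{10}$$

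At $\varepsilon=0$, the supremum is approached as $\alpha\to0$, and the best $T$ contains all zero-response patterns in $A$. This recovers Eq. (1). At positive noise, Eq. (10) closes the gap between the earlier bounds. For instance, with one pattern and $e=1$, the sufficient condition of Ref. [4] is $y>2\varepsilon$, while the exact condition is $y>\varepsilon$.

**A guarantee for recurrent networks:** In a recurrent network, errors in one neuron alter the input patterns of the others, and the total error may be shared unevenly. Ref. [4] identified both effects and left them for future work. Theorem 1 controls them.

Consider a target neuron with no self-synapse, orthonormal recorded inputs and $|w|\le W$. Suppose the network has fixed points whose squared deviations from the data, summed over all neurons and patterns, are at most $\varepsilon^2$. Taking $\Delta$ to be the deviations of the presynaptic neurons shows that $\mathcal E(w)\le\varepsilon$ with $\sigma=1$. Hence *every such network has $w_m>0$ whenever*

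$$\varepsilon^2<\min_{T\subseteq A}\Big\{|y_T|^2+\frac{d_T^2}{1+W^2}\Big\}.$$

**Evaluating the condition:** Choosing $T$ is a knapsack problem, in which a pattern is worth silencing if its presynaptic activity is large compared with its response.

Order $A$ by increasing $y_\mu/e_\mu$. A *fractional prefix* consists of the first few patterns in this order, with the last one's contributions to $|y_T|^2$ and to Eq. (7) multiplied by some $\theta\in[0,1]$. Fractional prefixes form a one-parameter family. Let $\underline F$ be the minimum of $F$ over this family.

**Theorem 2.** *Suppose $\sigma=0$ or $P<N$.*

*(a) If $\underline F$ is attained with last pattern $\mu$ and fraction $\theta$, then*

$$\underline F\le\varepsilon_{\rm cr}^2\le\underline F+(1-\theta)y_\mu^2.$$

*If no pattern is split, then $\varepsilon_{\rm cr}^2=\underline F$.*

*(b) For rational data, deciding whether $\varepsilon_{\rm cr}\le\varepsilon$ is NP-complete. This holds even when $\sigma=0$, exact solutions exist, and $\varepsilon/|y|$ is below any prescribed positive constant.*

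*(c) Given $\varepsilon>0$ and $0<\delta<1$, an algorithm using $O(P^3/\delta^2)$ arithmetic operations either proves $\varepsilon_{\rm cr}>\varepsilon$ or finds a set $T$ proving $\varepsilon_{\rm cr}\le(1+\delta)\varepsilon$.*

The proof is in Appendix B. Parts (a) and (c) adapt the classical greedy and rounding methods for knapsack problems [9, 10]. Sorting responses to choose inactive patterns also appears in the fitting algorithm of Ref. [6].

By part (b), Eq. (1) has no exact noisy counterpart that can be checked in polynomial time, unless $\mathsf P=\mathsf{NP}$. By part (c), this obstacle arises only when the noise level is very close to critical.

## V. CORRELATED PATTERNS IN LARGE NETWORKS

**Minimum-norm weights determine certainty:** We now allow non-orthogonal patterns. Take $\sigma=0$, $y\ne0$, and $0\le\varepsilon<\min\{y_\mu:y_\mu>0\}$, so that the solutions form the convex set (6).

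Let $w^*$ be the solution of least norm, and let $W_{\min}=|w^*|$. Following Ref. [5], let $W_{{\rm cr},m}$ be the least norm of a solution with $w_m=0$. By convexity, synapse $m$ is certain exactly when $W_{\min}\le W<W_{{\rm cr},m}$, and its sign is then that of $w_m^*$.

We assume that $x=x_0O$, where $x_0$ and $y$ are fixed and $O$ is a uniformly random orthogonal matrix. This leaves all overlaps between patterns unchanged and randomizes only their orientation relative to the synapses. Let $C$ and $S$ count the positive and zero responses, and put

$$D=N-C-S/2.$$

**Theorem 3.** *Fix $0<\gamma<1$ and $\kappa\ge1$. Implied constants depend only on these numbers.*

*(a) Suppose $P\le(1-\gamma)N$ and solutions exist. There is an increasing function $\psi$, independent of $O$ and satisfying $s^2\le\psi(s)\le s^2/\gamma$, such that with probability $1-O(1/N)$ every synapse obeys*

$$W_{{\rm cr},m}^2=W_{\min}^2+\Big(1+O\big(\sqrt{\ln N/N}\big)\Big)\,\psi(|w_m^*|).\tag{11}$$

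*(b) Suppose instead that $C\ge\gamma N$ and $D\ge\gamma N$. Assume that every matrix formed from at most $(1-\gamma/2)N$ rows of $x_0$ has smallest singular value at least $\|x_0\|/\kappa$, where $\|x_0\|>0$ is the operator norm. Multiply the zero-response rows by independent fair signs, independent of $O$. With probability $1-O(1/N)$, solutions exist and every synapse obeys*

$$W_{{\rm cr},m}^2=W_{\min}^2+\Big(1+O\big(\sqrt{\ln N/N}\big)\Big)\,\frac{N\,(w_m^*)^2}{N-C-S/2}.\tag{12}$$

The proof is in Appendix C. Part (a) places no restriction on the correlations between patterns. It shows that one optimization ranks all $N$ synapses by certainty, up to near ties.

Part (b) covers random orthonormal patterns. It also covers matrices of independent standard Gaussian entries, with responses chosen independently of them, and it permits $P$ as large as $(2-3\gamma)N$.

For noise-free orthonormal patterns, $W_{\min}=|y|$ and $w_m^*=e\cdot y$. Eq. (12) is therefore Eq. (1) with the denominator $e_{s*}^2+e_u^2$ replaced by $D/N$. To leading order, correlations and noise act only through $w^*$. Analogous degrees-of-freedom factors occur in high-dimensional regression [11, 12].

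**How many synapses are certain:** The vector $w^*/W_{\min}$ is uniform on the sphere, so it is a normalized Gaussian vector. Write $W^2=(1+\tau/D)W_{\min}^2$ with $\tau>0$ fixed. Under the hypotheses of part (b), Eq. (12) and the law of large numbers give

$$\frac{\text{number of certain synapses}}N\ \longrightarrow\ \operatorname{erfc}\sqrt{\tau/2}\quad\text{in probability}.\tag{13}$$

The scaling simulations of Ref. [4] used $W=1$ and $|y|=1-(\ln2)/C$, with $N=P=4C$ or $N=2P=4C$. These settings correspond to $\tau=3\ln2$ and $\tau=5\ln2$. The simulations had $N\le100$ and a small nonzero error, yet their fitted slopes lie close to the limit (13).

| Setting | Heuristic in [4] | Simulation in [4] | Eq. (13) |
|---|---|---|---|
| $N=P=4C$ | 0.28 | $0.16\pm0.01$ | 0.149 |
| $N=2P=4C$ | 0.18 | $0.07\pm0.01$ | 0.063 |

## VI. DISCUSSION

Noise lets a model silence some responses and use the hidden drive to cancel a synapse. For orthonormal recordings, Theorem 1 gives the exact cost of doing so, and Theorem 2 shows that the best choice is hard to find but easy to approximate. For correlated patterns, Theorem 3 reduces the problem to the minimum-norm solution.

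The results also show that certainty is demanding. By Eq. (13), a fixed fraction of synapses is certain in these random networks only when the weight bound exceeds its minimum by a relative amount of order $1/N$.

Several limits remain. Theorem 1 assumes nonnegative recorded responses. Negative readings can be set to zero and their squares deducted from $\varepsilon^2$, as in Ref. [4], but the resulting condition is only sufficient. The recurrent guarantee is also only sufficient, because it does not use stability or require the presynaptic errors to be generated by the network. Theorem 3 is asymptotic, assumes a random orientation, and stops at the first topological transition. We do not know a closed form for correlated patterns beyond that point.

## APPENDICES

### A. Derivation of the exact certainty condition

Write $\eta=xw$ and $w=x^{\mathsf T}\eta+w_\perp$ with $xw_\perp=0$. Then $|w|^2=|\eta|^2+|w_\perp|^2$, and increasing $\eta_\mu$ by $c$ increases $w_m$ by $ce_\mu$. For $T\subseteq A$, define

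$$d_T=\min\{|y_{\bar T}-\eta_{\bar T}|:\ |w|\le W,\ w_m\le0\}.\tag{A.1}$$

We first prove Eq. (8) with this definition and then derive Eq. (9).

*Lower bound.* Take any $w$ with $|w|\le W$ and $w_m\le0$, and any $\Delta$. Put $\tilde\eta=(x+\sigma\Delta)w$, so that $|\tilde\eta-\eta|\le\sigma W\|\Delta\|_F$. Let $T=\{\mu\in A:\tilde\eta_\mu\le0\}$.

For each $\mu\notin A$ with $\tilde\eta_\mu\le0$, replace $\eta_\mu$ by $\Phi(\eta_\mu)$, and call the result $\eta'$. This does not increase $|w|$. It does not increase $w_m$ either, since $e_\mu\le0$ for these patterns. The new weight vector is therefore admissible in (A.1).

For $\mu\notin T$, either $\tilde\eta_\mu>0$ and $\eta'_\mu=\eta_\mu$, or $\eta'_\mu=\Phi(\eta_\mu)$. In both cases $|\eta'_\mu-\Phi(\tilde\eta_\mu)|\le|\eta_\mu-\tilde\eta_\mu|$. The triangle and Cauchy–Schwarz inequalities give

$$d_T\le|y_{\bar T}-\Phi(\tilde\eta_{\bar T})|+\sigma W\|\Delta\|_F\le\omega^{-1/2}\Big(|y_{\bar T}-\Phi(\tilde\eta_{\bar T})|^2+\|\Delta\|_F^2\Big)^{1/2}.$$

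The patterns in $T$ contribute exactly $|y_T|^2$ to the error. Hence $\varepsilon_{\rm cr}^2\ge\min_TF(T)$, for all $\sigma\ge0$ and $P\le N$.

*Upper bound.* Fix $T\subseteq A$ and a minimizer of (A.1). Replace $\eta_\mu$ by $-|\eta_\mu|$ for each $\mu\in T$. This preserves $|w|$ and $\eta_{\bar T}$ and does not increase $w_m$.

If $\sigma>0$, then $P<N$, so there is a nonzero $v$ with $xv=0$ and $v_m\le0$. In that case, add a nonnegative multiple of $v$ to make $|w|=W$.

Let $r$ equal $y-\eta$ on $\bar T$ and zero on $T$, and take $\Delta=\omega\sigma\,rw^{\mathsf T}$. Then $\tilde\eta=\eta+(1-\omega)r$. The drive is nonpositive on $T$, while $y-\tilde\eta=\omega r$ on $\bar T$. Since $y\ge0$, applying $\Phi$ cannot increase this residual. Therefore

$$\mathcal E(w)^2\le|y_T|^2+\omega^2d_T^2+\omega^2\sigma^2W^2d_T^2=F(T).$$

*Evaluating $d_T$.* Problem (A.1) is convex and strictly feasible, so strong duality holds for the Lagrangian

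$$|y_{\bar T}-\eta_{\bar T}|^2+\alpha(|w|^2-W^2)+2\beta w_m,\qquad\alpha,\beta\ge0.$$

Concavity of the dual function lets us restrict its supremum to $\alpha>0$.

Let $w'$ and $e'$ be the components of $w$ and of the $m$th coordinate vector orthogonal to the rows of $x_{\bar T}$. Then $w_m=e_{\bar T}\cdot\eta_{\bar T}+e'\cdot w'$, with $|e'|^2=b_T$ and $|e_{\bar T}|^2=1-b_T$. The Lagrangian is minimized at

$$\eta_{\bar T}=\frac{y_{\bar T}-\beta e_{\bar T}}{1+\alpha},\qquad w'=-\frac\beta\alpha\,e',$$

where it equals

$$\frac{\alpha Y_T+2\beta g_T}{1+\alpha}-\frac{\beta^2(\alpha+b_T)}{\alpha(1+\alpha)}-\alpha W^2.$$

The maximum over $\beta\ge0$ occurs at $\beta=\alpha(g_T)_+/(\alpha+b_T)$ and gives Eq. (9). This proves Theorem 1. ∎

### B. Complexity of the certainty condition

Write $\phi_T(\alpha)$ for the expression under the supremum in Eq. (9). It is nondecreasing in $Y_T$ and $g_T$ and nonincreasing in $b_T$.

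*Sorting.* On the compact family of fractional prefixes, $F$ is a supremum of continuous functions, so its minimum is attained.

Given $T\subseteq A$, choose a fractional prefix, with weights $\theta_\mu$, that contains all zero-response patterns of $A$ and satisfies $\sum\theta_\mu y_\mu^2=|y_T|^2$. For $y_\mu>0$, put $q_\mu=e_\mu/y_\mu$. There is a $q\ge0$ such that $\theta_\mu=1$ when $q_\mu>q$ and $\theta_\mu=0$ when $q_\mu<q$. For $j=1,2$, every term of

$$\sum_{\mu\in A,\ y_\mu>0}(\theta_\mu-\mathbf 1_{\mu\in T})\,y_\mu^2\,(q_\mu^j-q^j)$$

is nonnegative, and the terms multiplying $q^j$ sum to zero. Hence

$$\sum_{\mu\in A}\theta_\mu e_\mu y_\mu\ge\sum_{\mu\in T}e_\mu y_\mu,\qquad\sum_{\mu\in A}\theta_\mu e_\mu^2\ge\sum_{\mu\in T}e_\mu^2.$$

Compared with $T$, the prefix has the same $Y$, no larger $g$ and no smaller $b$. Thus $\underline F\le F(T)$.

Conversely, completing the split pattern does not increase $d$, and it adds $(1-\theta)y_\mu^2$ to the first term of $F$. A prefix with no split pattern is itself an admissible set. This proves part (a).

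*Hardness.* After denominators are cleared, $F(T)\le\varepsilon^2$ says that a cubic polynomial with rational coefficients is nonnegative for all $\alpha>0$. This can be checked in polynomial time, so the problem is in NP.

For hardness we use the toy problem, with a fixed integer $k\ge2$ and $W=k-1/k>1$. Let $t_*=1/(k^2+1)$ and $t_1=1/(1+W^2)$, so that $t_*<k^{-2}<t_1$. For $t\le t_1$, expanding Eq. (2) gives

$$f(t)-k^{-2}=(1-k^{-2})\big(\sqrt{1-t}-k\sqrt t\big)^2=\frac{(1-k^{-2})(k^2+1)^2(t-t_*)^2}{(\sqrt{1-t}+k\sqrt t)^2}.$$

For $t>t_1$ we have $f(t)=t>t_1$. There are therefore constants $c_1,c_2>0$, depending only on $k$, such that

$$c_1(t-t_*)^2\le f(t)-k^{-2}\le c_2(t-t_*)^2\qquad(0\le t\le1).\tag{B.1}$$

The NP-complete problem PARTITION [13] asks whether positive integers $a_1,\dots,a_n$ with sum $2L$ have a subset with sum $L$. Add $a_0=(k^2-1)L>L$, and let $M=(k^2+1)L$ be the new total. A subset of the numbers $a_\mu/M$ sums to $t_*$ exactly when a partition exists. Otherwise every subset sum differs from $t_*$ by at least $1/M$.

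Choose a rational unit vector $e$ within $\zeta/M$ of $(\sqrt{a_\mu/M})_\mu$, where $\zeta\le1/4$ is a small constant. Rounding stereographic coordinates produces such a vector in polynomial time. Its entries are positive, and each subset sum of squares changes by at most $2\zeta/M$.

Let $x$ be the Householder reflection taking the first coordinate vector to $e$. It is rational and orthogonal, and its first column is $e$. Take $m$ to be this column and set $y=e$. Theorem 1 and (B.1) give

$$\varepsilon_{\rm cr}^2\le k^{-2}+\frac{4c_2\zeta^2}{M^2}\ \text{ if a partition exists},\qquad\varepsilon_{\rm cr}^2\ge k^{-2}+\frac{c_1}{4M^2}\ \text{ otherwise}.$$

For small $\zeta$, a rational $\varepsilon\le2/k$ of polynomial length separates the two cases. Exact solutions exist because $W>|y|$. Since $k$ is arbitrary, part (b) follows.

*Approximation.* Put $u=\delta/(4P)$. Give each $\mu\in A$ the pair of nonnegative integers

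$$\big(\lfloor y_\mu^2/(u\varepsilon^2)\rfloor,\ \lfloor e_\mu y_\mu/(u\varepsilon)\rfloor\big),$$

and label a set by the sum of its pairs. If $F(T)\le\varepsilon^2$, then $|y_T|\le\varepsilon$ and $\sum_Te_\mu y_\mu\le\varepsilon$. Both entries of its label are then at most $1/u$.

Process the patterns one at a time, keeping for each label in $[0,1/u]^2$ a set with the largest $b_T$. This takes $O(P/u^2)$ operations. Then test each stored set $T'$ for $F(T')\le(1+\delta)^2\varepsilon^2$, which is one cubic inequality per set. It suffices to show that some test succeeds whenever $\varepsilon_{\rm cr}\le\varepsilon$.

Let $F(T)\le\varepsilon^2$, and let $T'$ be the stored set with the same label. Then

$$b_{T'}\ge b_T,\qquad|Y_{T'}-Y_T|\le\delta\varepsilon^2/4,\qquad|g_{T'}-g_T|\le\delta\varepsilon/4.$$

Take any $\alpha$ with $\phi_{T'}(\alpha)\ge0$, and put $h=\alpha(g_{T'})_+/[(1+\alpha)(\alpha+b_{T'})]$. Then

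$$d_{T'}^2\ge\phi_{T'}(\alpha/2)-\tfrac12\phi_{T'}(\alpha)\ge\frac{\alpha(g_{T'})_+^2}{2(1+\alpha)}\left(\frac1{\alpha/2+b_{T'}}-\frac1{\alpha+b_{T'}}\right)\ge\frac{h^2}4.$$

Convexity of $g\mapsto g_+^2$ gives $\phi_T(\alpha)\ge\phi_{T'}(\alpha)-\delta\varepsilon^2/4-h\delta\varepsilon/2$. Using $h\le2d_{T'}$ and taking the supremum, we find

$$d_{T'}^2\le d_T^2+\delta\varepsilon^2/4+\delta\varepsilon\,d_{T'}.$$

This also holds if no such $\alpha$ exists, since then $d_{T'}=0$. Because $\omega\le1$, it follows that

$$F(T')\le(1+\delta/2)\varepsilon^2+\delta\varepsilon\sqrt{F(T')}.$$

Hence $\sqrt{F(T')}\le(1+\delta)\varepsilon$, which proves part (c). ∎

### C. Certainty in large networks

We may assume that $N$ is large. Put $\delta=c_0\sqrt{\ln N/N}$ for a large constant $c_0$. We use concentration on the sphere [14]: if $H$ is $L$-Lipschitz on the unit sphere of $\mathbb R^N$ and $n$ is uniform, then

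$$\Pr\big(|H(n)-\mathbb EH|>u\big)\le2e^{-cNu^2/L^2}$$

for an absolute constant $c>0$.

Let $K$ be the set (6) before the rotation. In part (b), first condition on signs for which $K$ is nonempty. Let $\Pi$ be the nearest-point projection onto $K$, and let $p_0=\Pi(0)$. The rotated solutions are $O^{\mathsf T}w$ for $w\in K$. Their $m$th weight is $n_m\cdot w$, where $n_m$, the $m$th column of $O$, is uniform on the sphere. In particular, $w_m^*=n_m\cdot p_0$ and $W_{\min}=|p_0|>0$.

*A dual formula.* Define the convex function

$$R(v)=\max_{w\in K}\{2v\cdot(w-p_0)-|w|^2+|p_0|^2\}.$$

The maximizer is $\Pi(v)$, and $\nabla R(v)=2(\Pi(v)-p_0)$. Since $\Pi$ is 1-Lipschitz, $|\nabla R(v)|\le2|v|$ and $0\le R(v)\le|v|^2$.

Choose $n=\pm n_m$ so that $s=n\cdot p_0=|w_m^*|$, and consider the concave function

$$G(t)=2ts-R(-tn)=\min_{w\in K}\{|w|^2+2t\,n\cdot w\}-W_{\min}^2.$$

Every $w\in K$ with $n\cdot w=0$ satisfies $|w|^2-W_{\min}^2\ge G(t)$. Also $G'(t)=2n\cdot\Pi(-tn)$, so at a stationary point $\Pi(-tn)$ is such a vector and attains equality. Whenever $G$ has a maximizer $t>0$, we therefore have

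$$W_{{\rm cr},m}^2-W_{\min}^2=\max_{t>0}G(t).\tag{C.1}$$

*Concentration.* Put $\rho(t,n)=R(tn)/t^2$ and $\chi(t)=\mathbb E_n\rho(t,n)$. The bounds on $R$ show that $\rho$ is 2-Lipschitz in $n$, and that $\rho$ and $\chi$ are 4-Lipschitz in $\ln t$.

Cover $\mathcal I=[N^{-3}W_{\min},N^{-1/4}W_{\min}]$ by a grid with spacing $\delta$ in $\ln t$. A union bound over this grid and the $2N$ directions $\pm n_m$ gives, with probability $1-O(1/N)$,

$$|\rho(t,\pm n_m)-\chi(t)|\le9\delta\qquad\text{for all }m\text{ and all }t\in\mathcal I.\tag{C.2}$$

With the same probability, $2N^{-3}\le|w_m^*|/W_{\min}\le N^{-1/3}$ for all $m$. The upper bound follows from concentration. The lower bound holds because a coordinate of a uniform unit vector has density $O(\sqrt N)$. Thus $[s/2,4s/\gamma]\subset\mathcal I$ for every synapse.

*Proof of part (a).* The set $K$ is invariant under translation by $\ker x_0$, so $p_0$ is orthogonal to this kernel. Let $v_0$ be the component of $v$ in the kernel. Choosing $w=p_0+v_0$ gives $R(v)\ge|v_0|^2$. The kernel has dimension at least $\gamma N$, so $\gamma\le\chi\le1$. Define

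$$\psi(s)=\max_{t\ge0}\{2ts-t^2\chi(t)\}.$$

This function is increasing and lies between $s^2$ and $s^2/\gamma$.

We have $G(s)\ge s^2$, while $G(t)<s^2$ for $t<s/2$. By (C.2), $\rho\ge\gamma/2$ at $t=4s/\gamma$, so $G(4s/\gamma)\le0$. Concavity places a maximizer of $G$ in $[s/2,4s/\gamma]$. The maximum defining $\psi(s)$ is attained in the same interval.

On that interval the two objectives differ by $O(\delta s^2)$, again by (C.2). Since $\psi(s)\ge s^2$, Eq. (11) follows from (C.1).

*Reduction of part (b).* It suffices to show that, with probability $1-O(1/N)$ over the signs, $K$ is nonempty and

$$\chi(t)=D/N+O(\delta)\qquad\text{on }\mathcal I.\tag{C.3}$$

The preceding argument then applies with the constant $D/N\in[\gamma,1]$ in place of $\chi$, and $\max_t(2ts-t^2D/N)=Ns^2/D$.

The divergence theorem for the Lipschitz field $\Pi$ gives

$$\frac d{dt}\big(t^2\chi(t)\big)=2\,\mathbb E_n[n\cdot\Pi(tn)]=\frac{2t}N\,\mathbb E_{|v|\le t}\operatorname{div}\Pi(v),$$

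where the last average is uniform over the ball. Integrating, we obtain

$$\chi(t)=\frac1N\int\operatorname{div}\Pi\ d\nu_t.\tag{C.4}$$

Here $\nu_t$ is an absolutely continuous probability measure on $\{|v|\le t\}$ that does not depend on $K$. Also $0\le\operatorname{div}\Pi\le N$ almost everywhere, because $\Pi$ is monotone and 1-Lipschitz.

*Counting sign choices.* We now determine the divergence for most choices of signs. At zero noise, the count below is a special case of an identity for hyperplane arrangements due to Lofano and Paolini and to Kabluchko [15, 16], which refines the count used by Cover [17]. We give a direct argument that includes noise.

Rescale so that $\|x_0\|=|y|=1$. Then $\varepsilon<C^{-1/2}\le(\gamma N)^{-1/2}$. Let $x_\mu$ denote the rows of $x_0$ before the signs $\xi\in\{\pm1\}^S$ are applied, and let $K_\xi$ be the solution set after they are applied.

Call a set $J$ of zero-response patterns *balanced* if $\big||J|-S/2\big|\le\delta N$. Since $S\le2N$, Hoeffding's inequality shows that all but a fraction $2e^{-N\delta^2}$ of the $2^S$ sets are balanced.

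For balanced $J$, let $B$ consist of the positive-response rows and the rows in $J$, and let $z$ list their responses. We have $C+|J|+1\le(1-\gamma/2)N$. The singular values of $B$ therefore lie in $[1/\kappa,1]$, and no other pattern lies in its row space.

Fix $v$ with $|v|\le1/4$. Since $|Bv-z|\ge3/4$, this point lies outside $Q_J=\{w:|Bw-z|\le\varepsilon\}$. Its projection $p$ onto $Q_J$ satisfies, for some $\lambda\ne0$,

$$v-p=B^{\mathsf T}\lambda,\qquad Bp-z=r\lambda,\qquad r=\varepsilon/|\lambda|.\tag{C.5}$$

For almost every $v$, we have $\lambda_\mu\ne0$ for all $\mu\in J$, and $x_\mu\cdot p\ne0$ for all other zero-response patterns. To see this, note that (C.5) expresses $p$ and $v$ as smooth functions of $\lambda\ne0$ and their common component $v_0\in\ker B$. For a pattern outside $B$, the quantity $x_\mu\cdot p$ is a nonconstant affine function of $v_0$. The exceptional parameters thus form a null set in $\mathbb R^N$, and so does their image.

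For such $v$, define

$$\xi_\mu=\operatorname{sgn}\lambda_\mu\quad(\mu\in J),\qquad\xi_\mu=-\operatorname{sgn}(x_\mu\cdot p)\quad(\mu\notin J).$$

Then $p\in K_\xi$. For any $w\in K_\xi$ and $\mu\in J$, we have $\lambda_\mu\,x_\mu\cdot w\le|\lambda_\mu|(\xi_\mu x_\mu\cdot w)_+$. Cauchy–Schwarz now gives

$$(v-p)\cdot(w-p)=\lambda\cdot(Bw-z)-\varepsilon|\lambda|\le0.$$

Hence $p$ is also the projection of $v$ onto $K_\xi$. The signs are locally constant in $v$, so the two projections agree in a neighborhood of $v$.

The set $J$ can be recovered from $\xi$ and $v$ as the set of zero-response patterns with $\xi_\mu x_\mu\cdot p\ge0$. Distinct balanced sets therefore give distinct sign vectors. For almost every $v$, this construction thus accounts for all but a fraction $2e^{-N\delta^2}$ of the sign vectors.

*The divergence.* Eq. (C.5) gives $(BB^{\mathsf T}+rI)\lambda=Bv-z$. Hence $|\lambda|+\varepsilon\ge3/4$, and so $r\le2\varepsilon$. It also gives

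$$p=v-B^{\mathsf T}(BB^{\mathsf T}+rI)^{-1}(Bv-z).$$

The scalar $r$ is locally Lipschitz in $v$. Almost everywhere, the Jacobian of $p$ therefore differs from $I-B^{\mathsf T}(BB^{\mathsf T}+rI)^{-1}B$ by a matrix of rank at most one. Both matrices have norm at most one, so their traces differ by at most 2. Consequently

$$\big|\operatorname{div}\Pi(v)-(N-C-|J|)\big|\le2+2N\kappa^2\varepsilon.$$

For the sign vectors constructed above, this gives $\operatorname{div}\Pi(v)=D+O(\delta N)$.

*Conclusion.* Apply the construction at one nonexceptional $v$. With probability at least $1-2e^{-N\delta^2}$, the set $K_\xi$ is nonempty and

$$\tfrac12\le1-\varepsilon\le W_{\min}\le|p|\le\kappa+\tfrac14.$$

The last inequality holds because $Q_J$ contains a point of norm at most $\kappa$. It follows that $\mathcal I\subset[N^{-4},1/4]$.

Fix $t$ in the latter interval. By Fubini's theorem and Markov's inequality, the set of $v$ where the divergence estimate fails has $\nu_t$-measure at most $\delta$, except with probability $2e^{-N\delta^2}/\delta$. Eq. (C.4) then gives $\chi(t)=D/N+O(\delta)$. A union bound over a grid in $\ln t$, together with the Lipschitz bound on $\chi$, proves (C.3). This completes the proof of Theorem 3. ∎

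*Gaussian patterns.* A standard Gaussian matrix is invariant in law under row signs and right rotations, so only the singular value hypothesis needs checking. Since $P\le2N$, its norm is at most $3\sqrt N$ except with exponentially small probability [14].

Take a submatrix $B$ with $j\le(1-\gamma/2)N$ rows, and let $0<u<1$. If its smallest singular value is below $u\sqrt N$, some point $a$ in a $u$-net of the unit sphere satisfies $|B^{\mathsf T}a|\le4u\sqrt N$. The net has at most $(3/u)^j$ points, and each does so with probability at most $(c'u)^N$. A union bound over at most $4^N$ submatrices gives probability at most $(12c'u^{\gamma/2})^N$. This is exponentially small for a suitable $u=u(\gamma)$, so the hypothesis holds with $\kappa=3/u$.
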